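# What a Biomarker Combination Can Guarantee in Multicenter Studies with Location and Scale Center Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multicenter studies in which each center may shift and rescale each biomarker. These center effects do not change the center-specific AUC of any single biomarker, but they can change that of a combination. Meisner, Parikh and Kerr proposed choosing a linear combination by maximizing the center-adjusted AUC (aAUC) minus $\lambda$ times the variance of the center-specific AUCs. We find the exact minimax value of this criterion over all combinations, linear or not, for every $\lambda$ and arbitrary case and control densities. It solves a mean–variance problem for the single-biomarker AUCs over the nonconvex set $\sum_j\sqrt{|b_j|}\le1$. The same set describes all combinations whose AUC is unaffected by center effects. We derive a three-halves power law for the cost of penalization. We also show that if every biomarker has AUC 0.9, except that an arbitrary one is uninformative in each center, the best AUC that can be guaranteed is exactly 0.6, however many biomarkers there are. Finally, with $m$ centers in each of which most biomarkers are excellent, the best guarantee is $1/2+\Theta(1/\log m)$, and the upper bound holds for normal biomarkers with bounded additive effects.

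## 1 Introduction

A biomarker measured at several centers often differs between them in location and scale, for instance because of assay calibration. The center-adjusted AUC compares cases only with controls from the same center, so these differences are harmless when a single biomarker is evaluated. They are not harmless for a combination, since rescaling one biomarker changes its influence relative to the others.

Meisner, Parikh and Kerr [1] construct linear combinations by maximizing the aAUC with a penalty on the variation of the AUC between centers. They make no assumptions about the nature of center effects, and they point out that they cannot guarantee performance in a new center. We ask what the best possible guarantee is. One might hope that a suitable nonlinear score would average over many good biomarkers, achieving both a high aAUC and little variation.

We show that this is impossible when the center effects are unrestricted, and we calculate exactly what is possible. The answer depends only on the AUCs of the individual biomarkers. An optimal rule assigns each patient at random to one biomarker. It uses a biomarker to compare two patients only when both are assigned to it, so its weights enter the AUC as squares. Our main result is that no other rule avoids this loss.

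## 2 Background

### 2.1 Center-adjusted AUC and penalization

The AUC of a score is the probability that a case scores higher than an independent control, with ties counted as one half. The aAUC is $\sum_c w_cAUC_c$, where $w_c$ is the proportion of cases belonging to center $c$ [2]. The population criterion of [1] is

$$Q=aAUC-\lambda\sum_c w_c(AUC_c-aAUC)^2,\qquad\lambda\ge0 .$$

The theorem in [1] shows that the fitted combination asymptotically maximizes $Q$ among linear combinations, but does not address how large that maximum is. The consequences of center effects for regression-based combinations are studied in [3], and algorithms for maximizing the worst of several group AUCs are given in [4]. Location and scale changes of each feature are a standard model for batch effects [5].

### 2.2 Aggregation of rankings

The closest earlier results come from social choice, with patients as alternatives and biomarkers as voters. Sen [6] extended Arrow's dictatorship theorem to utilities defined up to separate changes of location and scale. Fishburn and Graham [7] proved that every large array of distinct numbers has a lexicographically ordered subarray; see [8] for improved bounds. These results concern deterministic rankings, and they suggest the answer that we obtain for $\lambda=0$.

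Barberá and Sonnenschein [9] allowed random rankings. McLennan [10] showed that, under their axioms and with at least six alternatives, coalitional power is additive. The pairwise probabilities are then those of a randomly chosen dictator. In that model, one random draw is shared by all the alternatives. Patients are scored separately, so only independent randomization is available to a combination. Independence is known to be restrictive: in a cycle of independent random variables, some variable exceeds the next with probability at most $3/4$ [11].

The linearity in Theorem 1 below is an analogue of McLennan's theorem. To our knowledge, the square-root constraint in that theorem, and Theorems 2 and 3, are new.

## 3 Methods

Let $G$ be the group of maps $g(x)=(\alpha_j+\beta_jx_j)_{j=1}^p$ on $\mathbb R^p$ with all $\beta_j>0$. We call its elements center effects. We use the following conditions.

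- **(A1)** There are finitely many center types $t$, with weights $w_t>0$ summing to one. Type $t$ has case and control densities $f_{tD}$ and $f_{t\bar D}$ on $\mathbb R^p$.
- **(A2)** A center is a pair $(t,g)$. Its biomarkers $X$ follow the densities of type $t$ and are recorded as $g(X)$. The proportion of cases in center $(t,g)$ is $w_t\,\mu(dg)$, where $\mu$ is a distribution on $G$.
- **(A3)** A combination is a real Borel function $s(x,\xi)$, the same in all centers. Here $x$ is the recorded vector and $\xi$ is a uniform random variable drawn independently for each patient.

Write $AUC_{t,g}(s)$ for the center-specific AUC and $Q_\mu(s;\lambda)$ for the criterion of Section 2.1. Let $e_{tj}+1/2$ be the AUC of biomarker $j$ in type $t$, which does not depend on $g$. Put

$$a=\sum_tw_te_t,\qquad \Sigma=\sum_tw_t(e_t-a)(e_t-a)^\top .$$

### 3.1 Block scores

The *kernel* of a combination is $K(x,y)=E\operatorname{sgn}\{s(x,\xi)-s(y,\xi')\}$, with $\xi,\xi'$ independent. Writing $(K\circ g)(x,y)=K(gx,gy)$, we have

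$$AUC_{t,g}(s)=\frac12+\frac12\iint (K\circ g)(x,y)f_{tD}(x)f_{t\bar D}(y)\,dx\,dy. \tag{1}$$

Define

$$B=\Big\{b\in\mathbb R^p:\sum_{j=1}^p\sqrt{|b_j|}\le1\Big\}.$$

For $b\in B$, the *block score* $s_b$ assigns a patient to block $j$ with probability $\sqrt{|b_j|}$ and then reports $j+\Phi\{\operatorname{sgn}(b_j)x_j\}$, where $\Phi$ is the standard normal distribution function. With the remaining probability it reports 0. Comparisons between different blocks cancel by symmetry, so its kernel and AUC are

$$K_b(x,y)=\sum_jb_j\operatorname{sgn}(x_j-y_j),\qquad AUC_{t,g}(s_b)=\frac12+e_t^\top b. \tag{2}$$

Randomization is only a convenience when $\mu$ is fixed. If $\xi$ is replaced by the fractional part of $Nx_1$, the block indicators converge weak\* to their probabilities as $N\to\infty$. Every center-specific AUC of the resulting deterministic score therefore converges to the value in (2).

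### 3.2 Minimax results

Call a combination *center-invariant* if, for every pair of case and control densities, its AUC does not depend on $g$.

**Theorem 1.** *A combination is center-invariant if and only if its kernel equals $K_b$ almost everywhere for some $b\in B$.*

Call a sequence of distributions $\mu_n$ on $G$ *diffuse* if, for each fixed $h\in G$ and $g\sim\mu_n$, the total variation distance between the laws of $g\circ h$ and $g$ tends to zero. For example, take all parameters independent, with $\log\beta_j$ uniform on $[-n,n]$ and $\alpha_j$ uniform on $[-ne^n,ne^n]$. If $h$ has parameters $(\alpha',\beta')$, the distance is then at most $\sum_j(|\alpha_j'|+|\log\beta_j'|)/(2n)$.

**Theorem 2.** *Suppose (A1)–(A3) hold, fix $\lambda\ge0$, and let*

$$Q^*(\lambda)=\frac12+\max_{b\in B}\{a^\top b-\lambda b^\top\Sigma b\},\qquad A^*=\frac12+\max_{b\in B}\min_te_t^\top b .$$

1. *Some block score has $Q_\mu=Q^*(\lambda)$ for every $\mu$. For every diffuse sequence, $\sup_sQ_{\mu_n}(s;\lambda)\to Q^*(\lambda)$.*
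2. *For every $\epsilon>0$ there is a finitely supported $\mu$ with $\sup_sQ_\mu(s;\lambda)\le Q^*(\lambda)+\epsilon$.*
3. *Some block score has AUC at least $A^*$ in every center. For every $\epsilon>0$ there is a finite set of centers such that every combination has AUC below $A^*+\epsilon$ in one of them.*

In particular,

$$\sup_s\inf_\mu Q_\mu(s;\lambda)=\inf_\mu\sup_sQ_\mu(s;\lambda)=Q^*(\lambda).$$

The upper bounds hold even if the combination is chosen with full knowledge of the population of centers. The guarantees of block scores also hold under arbitrary strictly increasing transformations of the individual biomarkers. Thus, in the worst case, location and scale effects are as damaging as general monotone ones.

Theorem 1 is proved in Appendix A. A spectral argument rules out interactions between biomarkers. We then show that biomarker $j$ must occupy at least a fraction $\sqrt{|b_j|}$ of the score distribution, and that these portions are disjoint.

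Theorem 2 is proved in Appendix B. The usual Hunt–Stein argument [12] averages a procedure over the group, but an average of kernels need not be a kernel. We show that, for this group, the relevant averages are limits of kernels.

### 3.3 Finitely many centers with bounded effects

Theorem 2 does not bound the number of centers or the size of their effects. The next result does both, for a particular family of types. Say that a collection of centers is *$\eta$-reliable* if, in each center, at least $(1-\eta)p$ biomarkers have AUC at least $1-\eta$.

**Theorem 3.** *Fix $0<\eta\le1/5$. There are constants $c,C>0$, depending only on $\eta$, with the following properties.*

1. *For any $\eta$-reliable collection of $m\ge2$ centers, and any $p$, some block score has AUC at least $1/2+c/\log m$ in every center.*
2. *For every $p$ there is an $\eta$-reliable collection of at most $C^p$ centers such that every combination has AUC at most $1/2+C/p$ in one of them. All its case and control distributions are normal, with identity covariance and means in $[0,C]^p$.*

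Taking $p=\lfloor\log m/\log C\rfloor$ shows that the order $1/\log m$ is sharp. The proof is in Appendix C.

## 4 Results

### 4.1 Without penalization ($\lambda=0$)

The set $B$ lies in the unit $\ell_1$ ball and contains its vertices. Hence $Q^*(0)=1/2+\max_j|a_j|$. A linear combination that maximizes the AUC does at least as well as each of its biomarkers [13]. Under diffuse center effects, no combination improves on this guarantee in the limit, whatever the dependence among the biomarkers.

### 4.2 With penalization ($\lambda>0$)

Suppose that every biomarker has aAUC $1/2+\bar a$ with $\bar a>0$, and that $\Sigma=\sigma^2I$ with $\sigma>0$. If one random biomarker could be drawn for all patients at once, the expected AUC would have mean $1/2+\bar a$ and standard deviation $\sigma/\sqrt p$ across centers. Actual combinations behave very differently.

**Corollary 1.** *Let $\mu_n$ be diffuse, and suppose the aAUC of $s_n$ under $\mu_n$ tends to $1/2+\kappa\bar a$ with $\kappa>0$. Then the standard deviation of its center-specific AUCs has lower limit at least $\sigma\kappa^{3/2}$. Equality is attained for $\kappa=1/k$, $k=1,\dots,p$.*

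*Proof.* For $b\in B$, Hölder's inequality gives

$$\sum_j|b_j|\le\Big(\sum_j|b_j|^{1/2}\Big)^{2/3}\Big(\sum_jb_j^2\Big)^{1/3}\le\Big(\sum_jb_j^2\Big)^{1/3}.$$

Thus $Q^*(\lambda)-1/2\le\max_{u\ge0}(\bar au-\lambda\sigma^2u^3)$. For $\lambda=\bar a/(3\sigma^2\kappa^2)$ this maximum is $2\bar a\kappa/3$. By Theorem 2, the variance has lower limit at least $\bar a\kappa/(3\lambda)=\sigma^2\kappa^3$. Equality holds for the block score with $k$ coordinates equal to $k^{-2}$ and the rest zero. ∎

Halving the standard deviation of a single biomarker therefore costs at least 37% of its excess aAUC, regardless of $p$. Table 1 gives an example.

**Table 1.** Minimax block scores when $p\ge4$, $\bar a=0.3$ and $\sigma=0.08$.

| $\lambda$ | Biomarkers used | aAUC | SD of center-specific AUCs |
|---|---|---|---|
| 15.625 | 1 | 0.800 | 0.080 |
| 62.5 | 2 | 0.650 | 0.028 |
| 140.625 | 3 | 0.600 | 0.015 |
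| 250 | 4 | 0.575 | 0.010 |

### 4.3 Assays that fail in some centers

**Corollary 2.** *Let $p\ge2r\ge2$, and suppose there is one type for each set of $r$ biomarkers. In that type, those $r$ biomarkers have AUC $1/2$ and the others have AUC $1/2+\bar e$, where $\bar e>0$. Then $A^*=1/2+\bar e/(4r)$.*

*Proof.* Relabel so that $b_1\ge\dots\ge b_p$, and consider the type in which the first $r$ biomarkers fail. If $b_r\le0$, then $\sum_{j>r}b_j\le0$. Otherwise, with $\tau=\sqrt{b_r}$,

$$\sum_{j>r}b_j\le\tau\sum_{j>r}\sqrt{|b_j|}\le\tau(1-r\tau)\le\frac1{4r}.$$

The block score with $2r$ coordinates equal to $(2r)^{-2}$ achieves at least this value in every type. ∎

For example, take 100 independent normal biomarkers with unit variance and AUC 0.9, one of which fails in each center. Without center effects, their sum has AUC essentially 1. With center effects, the best guarantee is 0.6, and two biomarkers suffice to achieve it.

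### 4.4 Additive effects alone

If $G$ is replaced by the group of shifts, invariant combinations need not be minimax. So Theorem 2 does not follow from the existence of diffuse sequences alone.

Take $p=1$ and controls $Y$ uniform on $[0,1/2]$. Use two equally weighted types, with cases distributed as $Y+1$ and as $Y-9$. Averaged over a uniform phase $u\in[0,10]$, the score $(x+u)\bmod10$ has AUC 0.9 in every center. For every distribution of shifts, some phase therefore gives aAUC at least 0.9.

Now apply a shift-invariant combination to independent copies of $Y,Y+1,\dots,Y+9$, breaking ties at random. The ten comparisons around this cycle are the AUCs of the two types. By the bound in [11], one of these AUCs is at most $3/4$, so the aAUC is at most $7/8$.

## 5 Discussion

We have determined the best penalized aAUC, and the best worst-center AUC, that can be guaranteed under unrestricted location and scale effects. Any better guarantee requires a restriction on those effects or information from the new center.

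Very little local information may be enough. In the example of Section 4.3, measure one reference control in the new center, and score each patient by the number of biomarkers that exceed the reference values. This score is unaffected by center effects. The difference between the scores of a case and a control is a sum of 100 independent terms in $[-1,1]$, with total mean $39.6$. By Hoeffding's inequality, the AUC averaged over the reference patient is at least $1-\exp(-39.6^2/200)>0.999$.

Our results concern populations and worst cases. They do not imply that a combination fitted to a particular study will perform poorly, and block scores are benchmarks rather than clinical proposals. The proof of Theorem 2 gives no rate of convergence. Theorem 3 is quantitative, but its construction lets a small fraction of the biomarkers reverse direction. The exact minimax value under a given bound on the center effects remains to be found.

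## Appendix A

Let $\mathcal K\subset L^\infty(\mathbb R^{2p})$ be the set of all kernels, with the weak\* topology, and write $\langle K,\psi\rangle=\int K\psi$. The following representation uses the same device as the theory of permutation limits [14].

**Lemma 1.** *The elements of $\mathcal K$ are exactly the functions*

$$K(X,X')=E\{\operatorname{sgn}(U-U')\mid X,X'\}, \tag{3}$$

*where $(X,U)$ and $(X',U')$ are independent and identically distributed, $X\sim N(0,I_p)$, and $U$ is uniform on $[0,1]$. The set $\mathcal K$ is compact and metrizable.*

*Proof.* Let $Z=s(X,\xi)$ have distribution function $H$. Put $U=H(Z-)+W\{H(Z)-H(Z-)\}$, with $W$ an independent uniform variable. Then $U$ is uniform, and it orders patients as $Z$ does, with ties broken at random. This gives (3). Conversely, given $(X,U)$, take $s(x,\cdot)$ to be the conditional quantile function of $U$ given $X=x$.

The joint laws with these two marginals form a weakly compact set. Let $\phi$ be the density of $X$. For continuous compactly supported $\psi$,

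$$\langle K,\psi\rangle=E\left[\frac{\psi(X,X')}{\phi(X)\phi(X')}\operatorname{sgn}(U-U')\right].$$

This is continuous in the joint law, because $P(U=U')=0$. Such $\psi$ are dense in $L^1$, so $\mathcal K$ is a continuous image of a compact set. It is metrizable because it is bounded and $L^1$ is separable. ∎

For $\omega\in\{-1,1\}^p$, let $R_\omega=\{(x,y):\operatorname{sgn}(x_j-y_j)=\omega_j\text{ for all }j\}$.

**Lemma 2.** *If $K\in\mathcal K$ is almost everywhere constant on each $R_\omega$, then $K=K_b$ for some $b\in B$.*

*Proof.* Expand $K(x,y)=\sum_Sb_S\prod_{j\in S}\operatorname{sgn}(x_j-y_j)$ over subsets $S$ of $\{1,\dots,p\}$. Antisymmetry gives $b_\emptyset=0$. Represent $K$ as in (3).

*Step 1: there are no interactions.* For $k\in\mathbb Z^p$, put $\zeta_k(x)=\exp\{2\pi i\sum_jk_j\Phi(x_j)\}$. For an integer $n$, the integral of $\operatorname{sgn}(u-v)e^{2\pi in(u-v)}$ over $[0,1]^2$ is $i/(\pi n)$ if $n\neq0$, and is zero otherwise. Therefore, if $k$ has support exactly $S$,

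$$\big|E\{K(X,X')\zeta_k(X)\overline{\zeta_k(X')}\}\big|=|b_S|\prod_{j\in S}\frac1{\pi|k_j|}. \tag{4}$$

The integral operator on $L^2[0,1]$ with kernel $\operatorname{sgn}(u-v)$ has the orthonormal eigenbasis $\chi_\ell(u)=e^{\pi i\ell u}$, $\ell$ odd, with eigenvalues $2/(\pi i\ell)$. Apply it to the function $u\mapsto E\{\zeta_k(X)\mid U=u\}$. By (3), the left side of (4) is at most

$$\sum_{\ell\text{ odd}}\frac{2c_{k\ell}}{\pi|\ell|},\qquad c_{k\ell}=\big|E\{\zeta_k(X)\overline{\chi_\ell(U)}\}\big|^2 .$$

Bessel's inequality gives $\sum_kc_{k\ell}\le1$ and $\sum_\ell c_{k\ell}\le1$.

Sum over the $N^{|S|}$ vectors $k$ with support $S$ and nonzero entries in $\{1,\dots,N\}$. The terms with $|\ell|\le N^{|S|}$ contribute $O(\log N)$, and the others contribute at most $2/\pi$. The right side of (4) sums to at least $|b_S|(\pi^{-1}\log N)^{|S|}$. Letting $N\to\infty$ shows that $b_S=0$ whenever $|S|\ge2$. Write $b_j=b_{\{j\}}$.

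*Step 2: each coefficient requires atoms.* Let $\nu_j$ be the conditional law of $U$ given $X_j$. It is a random element of the compact metric space of probability measures on $[0,1]$. Put $I(\nu,\nu')=\iint\operatorname{sgn}(u-v)\,\nu(du)\nu'(dv)$. Conditioning (3) on $(X_j,X_j')$ shows that $|I(\nu_j,\nu_j')|=|b_j|$ almost surely, where $\nu_j'$ is an independent copy of $\nu_j$.

Let $\nu$ belong to the support of the law of $\nu_j$. Since $I$ is antisymmetric, every neighborhood of $\nu$ contains two measures for which $I=|b_j|$. The function $\operatorname{sgn}(u-v)$ is bounded above by the upper semicontinuous function $2\cdot1(u\ge v)-1$. The portmanteau theorem therefore gives

$$|b_j|\le2(\nu\otimes\nu)(u\ge v)-1=\sum_u\nu(\{u\})^2\le\Big(\sum_u\nu(\{u\})\Big)^2 .$$

Let $E_j$ be the event that $U$ is an atom of $\nu_j$. Its conditional probability given $X_j$ is the total mass of the atoms of $\nu_j$. Hence $P(E_j)\ge\sqrt{|b_j|}$.

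*Step 3: different biomarkers use different atoms.* For $j\ne l$, the measures $\nu_j$ and $\nu_l$ are independent, and each has the uniform distribution as its mean. Thus $E\{(\nu_j\otimes\nu_l)(u=v)\}=0$, so almost surely they have no common atom. It follows that $P(E_j\cap E_l)=0$, and $\sum_j\sqrt{|b_j|}\le\sum_jP(E_j)\le1$. ∎

*Proof of Theorem 1.* Products of densities span a dense subspace of $L^1(\mathbb R^{2p})$. By (1), center invariance is therefore equivalent to $K\circ g=K$ almost everywhere for each $g$.

For $z=(x,y)$, write $gz=(gx,gy)$. For each $z\in R_\omega$, the map $g\mapsto gz$ is a diffeomorphism from $G$ onto $R_\omega$. By Fubini's theorem, an invariant kernel is almost everywhere constant on each $R_\omega$, and Lemma 2 applies. The converse follows from (2). ∎

## Appendix B

The map $(K,g)\mapsto K\circ g$ is a continuous action of $G$ on $\mathcal K$, because affine changes of variables act continuously on $L^1$.

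**Proposition 1.** *Let $K$ be a random element of $\mathcal K$ whose law $\rho$ is invariant under this action. There is a random vector $b\in B$, a function of $K$, such that $E(\langle K,\psi\rangle\mid b)=\langle K_b,\psi\rangle$ for every $\psi\in L^1(\mathbb R^{2p})$.*

*Proof.* Define $(T_gF)(K)=F(K\circ g)$ on $L^2(\rho)$. These operators are unitary and satisfy $T_gT_h=T_{g\circ h}$. They are strongly continuous in $g$, since continuous functions are dense in $L^2(\rho)$. Let $\Pi$ be the orthogonal projection onto their common fixed space. It is conditional expectation given the $\sigma$-field of events that are invariant up to null sets, and $\Pi T_g=\Pi$.

*Step 1: it suffices to average over dilations.* For $v\in\mathbb R^p$, let $d(v)\in G$ multiply coordinate $j$ by $e^{v_j}$. Suppose $F$ is fixed by every $T_{d(v)}$. For any shift $\tau$,

$$\|T_\tau F-F\|=\|T_{d(v)\circ\tau\circ d(-v)}F-F\|.$$

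The conjugated shift tends to the identity as all $v_j\to-\infty$. Hence $F$ is fixed by shifts, and so by all of $G$. This is Mautner's argument [15].

It follows that, for every $F\in L^2(\rho)$ and $\chi\in L^1(\mathbb R^p)$,

$$\int\chi(v)\,T_{d(Lv)}F\,dv\longrightarrow\Big(\int\chi\Big)\Pi F\qquad(L\to\infty). \tag{5}$$

Indeed, (5) is immediate for fixed vectors. For $F=T_{d(u)}F'-F'$, the left side has norm at most $\|\chi(\cdot-u/L)-\chi\|_1\|F'\|$, which tends to zero. Vectors of these two kinds span a dense subspace.

*Step 2: a pointwise representation.* For $z=(x,y)\in R_\omega$, let $g_z(u)=\min(x,y)+|x-y|u$, with all operations coordinatewise. Then $z=g_zz_\omega$, where $z_\omega$ is the unique point of $R_\omega$ with entries in $\{0,1\}$. We claim that there are Borel functions $F_\omega:\mathcal K\to[-1,1]$ such that

$$K(z)=(T_{g_z}F_\omega)(K)\quad\text{for almost every }(K,z)\in\mathcal K\times R_\omega. \tag{6}$$

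Let $K^*(z)$ be the upper limit, as $n\to\infty$, of the averages of $K$ over balls of radius $1/n$ about $z$. This is jointly Borel in $(K,z)$, and $K^*=K$ almost everywhere. For each $(K,g)$ we have $K^*(gz)=(K\circ g)^*(z)$ for almost every $z$. By Fubini's theorem, some point $z=hz_\omega$ satisfies this identity for almost every $(K,g)$.

Put $F_\omega(K)=(K\circ h^{-1})^*(hz_\omega)$. Replacing $g$ by $g\circ h^{-1}$ in the identity gives $K^*(gz_\omega)=F_\omega(K\circ g)$ for almost every $(K,g)$, which is (6).

Let $\bar K$ be the random function equal to the constant $\Pi F_\omega$ on each $R_\omega$. Integrating (6) against $\psi$ and applying $\Pi$ gives

$$\Pi\langle K,\psi\rangle=\langle\bar K,\psi\rangle. \tag{7}$$

*Step 3: $\bar K$ is itself a kernel.* Let $\varphi_L(x)=(e^{Lx_j})_{j=1}^p$ for $L>0$. This is a diffeomorphism onto an open set. If $K$ is the kernel of $s$, then $K\circ\varphi_L$ is the kernel of $s(\varphi_L(x),\xi)$, so it belongs to $\mathcal K$.

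For $z=(x,y)\in R_\omega$, we have $\varphi_Lz\in R_\omega$ and

$$g_{\varphi_Lz}=d\{L\max(x,y)\}\circ h_{L,z},\qquad h_{L,z}(u)=e^{-L|x-y|}+(1-e^{-L|x-y|})u .$$

As $L\to\infty$, $h_{L,z}$ tends to the identity, so $\|T_{h_{L,z}}F_\omega-F_\omega\|\to0$. By (6) and dominated convergence,

$$\langle K\circ\varphi_L,\psi\rangle=\sum_\omega\int_{R_\omega}\psi(x,y)\,T_{d\{L\max(x,y)\}}F_\omega\,dx\,dy+o(1)$$

in $L^2(\rho)$. On $R_\omega$, the map $(x,y)\mapsto\max(x,y)$ is a coordinate projection. Integrating out the other coordinates and applying (5) shows that the right side converges to $\langle\bar K,\psi\rangle$.

Choose a subsequence along which this convergence holds almost surely for all $\psi$ in a countable dense subset of $L^1$. Along it, $K\circ\varphi_L\to\bar K$ weak\* almost surely. Since $\mathcal K$ is closed, $\bar K\in\mathcal K$ almost surely.

Lemma 2 now gives $\bar K=K_b$ with $b\in B$. The coordinates $b_j=2^{-p}\sum_\omega\omega_j\Pi F_\omega$ are measurable with respect to the invariant $\sigma$-field. Conditioning (7) on $b$ completes the proof. ∎

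*Proof of Theorem 2.* The statements about block scores follow from (2). Define the continuous functions $A_t(K)=1/2+\langle K,f_{tD}\otimes f_{t\bar D}\rangle/2$.

For part 1, let $s_n$ be any combinations, with kernels $K_n$. Let $\rho_n$ be the law of $K_n\circ g$ for $g\sim\mu_n$. By compactness, every subsequence has a further subsequence along which $\rho_n$ converges weakly to some $\rho$. Diffuseness implies that $\rho$ is invariant.

Along this subsequence, $Q_{\mu_n}(s_n;\lambda)\to E(A)-\lambda\operatorname{Var}(A)$. Here $A=A_t(K)$, with $t\sim w$ and $K\sim\rho$ independent. Proposition 1 gives $E(A\mid t,b)=1/2+e_t^\top b$. Consequently

$$E(A)=\tfrac12+E(a^\top b),\qquad\operatorname{Var}(A)\ge\operatorname{Var}(e_t^\top b)\ge E(b^\top\Sigma b).$$

The limit is therefore at most $Q^*(\lambda)$, which proves part 1.

For part 2, take a sufficiently late term of the compactly supported diffuse sequence in Section 3.2. The recorded densities depend continuously on $g$ in $L^1$. Hence the functions $g\mapsto AUC_{t,g}(s)$ are equicontinuous, uniformly in $s$. A fine finite discretization of $\mu_n$ thus changes $Q_{\mu_n}$ by arbitrarily little, uniformly in $s$.

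For part 3, suppose that no such finite set exists. The closed sets $\{K:A_t(K\circ g)\ge A^*+\epsilon\}$ then have the finite intersection property, so some kernel belongs to all of them. Apply the construction in part 1 with every $K_n$ equal to this kernel. Under the limit $\rho$, we have $A_t(K)\ge A^*+\epsilon$ almost surely for every $t$. Conditioning on $b$ gives $1/2+\min_te_t^\top b\ge A^*+\epsilon$, contrary to the definition of $A^*$. ∎

## Appendix C

*Proof of Theorem 3, part 1.* We use the sampling argument of [16]. In each center, the excess AUCs of the biomarkers lie in $[-1/2,1/2]$ and have average at least $\gamma=1/2-2\eta>0$. Sample $k=\lceil2\gamma^{-2}\log(2m)\rceil$ biomarkers with replacement. By Hoeffding's inequality and a union bound, some sample has average excess AUC at least $\gamma/2$ in every center.

If biomarker $j$ occurs $n_j$ times in this sample, set $b_j=n_j/k^2$. Then $\sum_j\sqrt{b_j}\le\sum_jn_j/k=1$. By (2), every center has AUC at least $1/2+\gamma/(2k)$. ∎

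*Proof of Theorem 3, part 2.* Let $q=\lceil4/\eta\rceil$ and $V=\{0,\dots,q-1\}^p$, and choose $\Delta$ with $\Phi(\Delta/\sqrt2)=1-\eta$. Include a center for each pair $(x,y)\in V^2$ with $x_j>y_j$ in at least $(1-\eta)p$ coordinates. Its cases are $N(\Delta x,I_p)$ and its controls are $N(\Delta y,I_p)$. This collection is $\eta$-reliable and has at most $q^{2p}$ centers. Put $\delta=\exp(-\eta^2p/8)$.

*Step 1: if $V_1,V_0\subset V$ each have density at least $2\delta$, then $V_1\times V_0$ contains a center.* Delete from $V_0$ the vectors with more than $\eta p/2$ coordinates equal to $q-1$. By Hoeffding's inequality, the remaining set has density at least $\delta$. Add one modulo $q$ to every coordinate of its members, and call the result $V_0'$.

Let $F$ be the Hamming distance from a uniform point of $V$ to $V_1$. McDiarmid's inequality [17] bounds each of $P(F-EF\ge u)$ and $P(F-EF\le-u)$ by $e^{-2u^2/p}$ for $u\ge0$. Since $P(F=0)\ge\delta$, we have $EF\le\eta p/4$. Since $V_0'$ has density at least $\delta$, it contains a point with $F\le EF+\eta p/4\le\eta p/2$. Undoing the addition gives $x\in V_1$ and $y\in V_0$ with $x_j=y_j+1$ in at least $(1-\eta)p$ coordinates.

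*Step 2: the AUC is nearly constant on a large product set.* We use repeated halving, as in the search for homogeneous pairs in semialgebraic graphs [18]. Let $k=\lfloor\eta^2p/(8\log4)\rfloor$. We may assume $k\ge1$, by enlarging $C$.

Fix a combination, and replace it by the score $U$ of Lemma 1, which has the same kernel. Its distribution function $H_x$ under $N(\Delta x,I_p)$ is then continuous. Choose quantiles $z_{x,i}$ with $H_x(z_{x,i})=(i-1/2)/k$ for $i=1,\dots,k$, and put $z_{x,0}=-\infty$ and $z_{x,k+1}=\infty$.

Start with $V_1=V_0=V$ and $i=l=1$. While $i,l\le k$, let $\tau$ be a median of the values $z_{x,i}$, $x\in V_1$, and proceed as follows.

- If at least half of the $y\in V_0$ have $z_{y,l}\le\tau$, keep those $y$ and the $x$ with $z_{x,i}\ge\tau$. Increase $l$ by one.
- Otherwise keep the $y$ with $z_{y,l}>\tau$ and the $x$ with $z_{x,i}\le\tau$. Record $n_i=l-1$ and increase $i$ by one.

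At the end, set any unrecorded $n_i$ equal to $k$. There are at most $2k-1$ steps, so both final sets have density at least $2\cdot4^{-k}\ge2\delta$. For all $(x,y)\in V_1\times V_0$ and all $i$, we have $z_{y,n_i}\le z_{x,i}\le z_{y,n_i+1}$. Hence $|H_y(z_{x,i})-n_i/k|\le1/(2k)$.

The empirical distribution function of the $k$ quantiles $z_{x,i}$ is within $1/(2k)$ of $H_x$, and $H_y$ is monotone with values in $[0,1]$. With $v=k^{-2}\sum_in_i$, it follows that

$$\Big|\int H_y\,dH_x-v\Big|\le\frac1k\qquad\text{for all }(x,y)\in V_1\times V_0 .$$

By Step 1, there is a center in $V_1\times V_0$, and its AUC is at most $v+1/k$. There is also a center in $V_0\times V_1$, and its AUC is at most $1-v+1/k$. One of these bounds is at most $1/2+1/k$. ∎

## References

1. Meisner A, Parikh CR, Kerr KF. Developing biomarker combinations in multicenter studies via direct maximization and penalization. arXiv:1910.02105, 2019.
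2. Janes H, Pepe MS. Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. *Biometrika.* 2009; 96: 371–382.
3. Meisner A, Parikh CR, Kerr KF. Biomarker combinations for diagnosis and prognosis in multicenter studies: principles and methods. *Stat Methods Med Res.* 2019; 28: 969–985.
4. Yang Z, Ko YL, Varshney KR, Ying Y. Minimax AUC fairness: efficient algorithm with provable convergence. arXiv:2208.10451, 2022.
5. Johnson WE, Li C, Rabinovic A. Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics.* 2007; 8: 118–127.
6. Sen AK. *Collective Choice and Social Welfare.* Holden-Day, 1970.
7. Fishburn PC, Graham RL. Lexicographic Ramsey numbers. *J Combin Theory Ser A.* 1993; 62: 280–298.
8. Bucić M, Sudakov B, Tran T. Erdős–Szekeres theorem for multidimensional arrays. arXiv:1910.13318, 2019.
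9. Barberá S, Sonnenschein H. Preference aggregation with randomized social orderings. *J Econ Theory.* 1978; 18: 244–254.
10. McLennan A. Randomized preference aggregation: additivity of power and strategy proofness. *J Econ Theory.* 1980; 22: 1–11.
11. Usiskin Z. Max-min probabilities in the voting paradox. *Ann Math Statist.* 1964; 35: 857–862.
12. Lehmann EL, Romano JP. *Testing Statistical Hypotheses.* 3rd ed. Springer, 2005.
13. Pepe MS, Thompson ML. Combining diagnostic test results to increase accuracy. *Biostatistics.* 2000; 1: 123–140.
14. Hoppen C, Kohayakawa Y, Moreira CG, Ráth B, Sampaio RM. Limits of permutation sequences. *J Combin Theory Ser B.* 2013; 103: 93–113.
15. Mautner FI. Geodesic flows on symmetric Riemann spaces. *Ann Math.* 1957; 65: 416–431.
16. Lipton RJ, Young NE. Simple strategies for large zero-sum games with applications to complexity theory. *Proc. 26th ACM Symposium on Theory of Computing.* 1994: 734–740.
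17. McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics.* Cambridge University Press, 1989: 148–188.
18. Alon N, Pach J, Pinchasi R, Radoičić R, Sharir M. Crossing patterns of semi-algebraic sets. *J Combin Theory Ser A.* 2005; 111: 310–326.
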